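\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,citecolor=blue,pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Merging uncorrelated test martingales:\\
  a short proof of Vovk's characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Test martingales are called uncorrelated
  if at each step only one of them, chosen predictably, may change.
  Vovk showed that a function of a fixed finite number of arguments
  that merges any uncorrelated test martingales into a test martingale
  must be a multiaffine polynomial with nonnegative coefficients summing to~1.
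  This note gives a shorter and self-contained proof.
  It consists of computing one conditional expectation on a finite probability space
  and passing to a monotone limit.
  The polynomial form and the signs of the coefficients are obtained together,
  and the description of the symmetric merging functions follows at once.
\end{abstract}

\section{Introduction}

In testing by betting,
which originates with Ville \cite{Ville:1939}
and is developed by Shafer and Vovk \cite{Shafer/Vovk:2019},
the evidence against a null hypothesis is the capital of a player, Sceptic,
who begins with one unit, makes bets that are fair under the hypothesis,
and never risks going into debt.
His capital process is a test martingale.
When several Sceptics take turns betting,
we would like to summarize their capitals by a single test martingale.

We can multiply the capitals of any group of these Sceptics
\cite[Proposition~12.5(1)]{Shafer:1996},
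and we can average such products.
The symmetric averages were proposed for merging e-values
by Vovk and Wang \cite{Vovk/Wang:2021};
for a recent application to sequential multiple testing, see \cite{Dubey/Huo:2026}.
The main theorem of Vovk's paper \cite[Proposition~1]{Vovk:2024}
says that, for a fixed finite number $K$ of Sceptics,
weighted averages of products are the only functions of the current capitals
that always give a test martingale.
A related result for arbitrarily dependent e-values is due to Wang \cite{Wang:2025},
and Clerico \cite{Clerico:2025} gave it a short geometric proof.
That result does not apply here,
since products are not valid under arbitrary dependence.

The only proof of Vovk's theorem that I know of
is the original one \cite[Appendix~A]{Vovk:2024}.
It first shows that a merging function is affine in each argument,
using martingales whose construction is left to the reader.
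It extends the function from $[0,\infty)^K$ to $\R^K$ by induction.
It then applies a structure theorem for multiaffine maps \cite[Lemma~4.1.3]{Gallier:2000},
which rests on Cartan's successive differences,
and identifies the resulting multilinear terms with monomials.
A final argument by contradiction excludes negative coefficients.
The algebraic part can be shortened by a routine induction on $K$,
but affinity, polynomial form, and signs are then still established one after another.

The proof in this note does not go through affinity in each argument,
and it needs no extension, no induction on $K$, and no structure theorem.
Each Sceptic bets twice.
The first bets bring the capitals to a given point with positive probability.
In the second bet each Sceptic stakes everything on reaching a common target $C$.
The martingale property then expresses the value of the merging function at the given point
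as a sum of $2^K$ nonnegative terms,
and as $C\to\infty$ these terms converge to the monomials we are looking for.

The ingredients have all been used before.
Steering the martingales to a given point is Vovk's idea,
and so is looking at points with coordinates $0$ and $C$ for large $C$,
which he does to check the signs once the function is known to be a polynomial.
Independent all-or-nothing bets appear in \cite[Sect.~4]{Vovk/Wang:2021}.
The sum of $2^K$ terms is, up to scaling,
Owen's multilinear extension \cite{Owen:1972} of a function on the vertices of a cube.
What this note adds is that Owen's formula can be read directly off the martingale property,
and that its limit is already the whole theorem.

The results are stated in Sect.~\ref{sec:merging} and proved in Appendix~\ref{app:proofs}.

\section{Merging uncorrelated test martingales}
\label{sec:merging}

Consider a probability space with a filtration $(\FFF_n)_{n=0}^{\infty}$.
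An adapted $[0,\infty]$-valued process $S$ is a \emph{test martingale}
if $S_0=1$ and $\E(S_n\mid\FFF_{n-1})=S_{n-1}$ for $n\ge1$.
Fix a positive integer $K$ and write $[K]:=\{1,\dots,K\}$.
Following \cite[Sect.~12.3]{Shafer:1996} and \cite[Sect.~3]{Vovk:2024},
let us call test martingales $S^{(1)},\dots,S^{(K)}$ \emph{uncorrelated}
if, for each $n\ge1$, there is an $\FFF_{n-1}$-measurable index $k_n\in[K]$
such that $S^{(k)}_n=S^{(k)}_{n-1}$ unless $k=k_n$.
We think of $S^{(k)}$ as the capital of Sceptic $k$
and of $k_n$ as the Sceptic whose turn it is to bet.

A measurable $F:[0,\infty)^K\to[0,\infty)$ is a \emph{martingale merging function}
if, on every filtered probability space
and for all uncorrelated test martingales $S^{(1)},\dots,S^{(K)}$ on it,
the process $F(S^{(1)}_n,\dots,S^{(K)}_n)$ is a test martingale.
(As in \cite{Vovk:2024}, $F$ is taken to be $\infty$ when some argument is $\infty$.
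This will play no role, as test martingales are finite almost surely.)
The word ``uncorrelated'' is absent from the definition as printed in \cite{Vovk:2024},
although the examples and the proof there show that it is intended.
Omitting it only strengthens the assumption on $F$,
and so the two propositions below hold under either reading.

For $I\subseteq[K]$, let $\one_I\in\{0,1\}^K$ be the indicator vector of $I$.
Empty products are equal to~1.
The following is \cite[Proposition~1]{Vovk:2024}, with the coefficients made explicit.

\begin{proposition}\label{prop:main}
  If $F$ is a martingale merging function of $K$ arguments,
  then, for all $s=(s_1,\dots,s_K)\in[0,\infty)^K$,
  \begin{equation}\label{eq:main}
    F(s)
    =
    \sum_{I\subseteq[K]}
    c_I
    \prod_{k\in I}s_k,
    \qquad\text{where}\quad
    c_I
    :=
    \lim_{C\to\infty}
    \frac{F(C\one_I)}{C^{|I|}}.
  \end{equation}
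  These limits exist, are nonnegative, and sum to $1$.
\end{proposition}

In Vovk's terminology, $F$ is a positive and normalized multiaffine polynomial.
The converse is known and easy.
On the event $\{k_n=k\}\in\FFF_{n-1}$,
the only factor of $\prod_{i\in I}S^{(i)}$ that can change at step $n$ is $S^{(k)}$,
and the other factors can be taken out of the conditional expectation.
Hence each such product is a test martingale, and so is any convex mixture of them.

The \emph{normalized elementary symmetric polynomials} are
\[
  U_n(s)
  :=
  \binom{K}{n}^{-1}
  \sum_{I\subseteq[K]:\,|I|=n}\;
  \prod_{k\in I}s_k,
  \qquad
  n=0,\dots,K.
\]
For functions that are \emph{symmetric},
i.e., unchanged when their arguments are permuted,
we recover \cite[Proposition~2]{Vovk:2024}.

\begin{proposition}\label{prop:symmetric}
  If a martingale merging function of $K$ arguments is symmetric,
  it belongs to the convex hull of $U_0,\dots,U_K$.
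\end{proposition}

\section{Conclusion}

The proof of Proposition~\ref{prop:main} uses little of its assumption.
It is enough for $F$ to merge independent test martingales on finite probability spaces
when the Sceptics bet in the fixed order $1,\dots,K,1,\dots,K$ and then stop.
For $K\ge2$, a single round $1,\dots,K$ is not enough
(Sect.~\ref{subsec:comparisons}).
The argument suggests two questions:
\begin{itemize}
\item
  If the merged process is only required to be a nonnegative supermartingale starting from~1,
  the equality in Lemma~\ref{lem:cube} below becomes ``$\ge$''.
  Which functions are maximal in this wider class?
\item
  The Sceptics in the proof risk their whole capital.
  How far can the available bets be restricted
  before new merging functions appear?
\end{itemize}

\appendix

\section{Proofs}
\label{app:proofs}

Both propositions come from the following identity.

\begin{lemma}\label{lem:cube}
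  Let $F$ be a martingale merging function.
  For all $C\ge2$ and $s\in[0,C]^K$,
  \begin{equation}\label{eq:cube}
    F(s)
    =
    \sum_{I\subseteq[K]}
    \frac{F(C\one_I)}{C^{|I|}}
    \prod_{k\in I}s_k
    \prod_{k\notin I}\left(1-\frac{s_k}{C}\right).
  \end{equation}
\end{lemma}

\begin{proof}
  Take independent pairs $(X_k,Y_k)$, $k\in[K]$, distributed as follows:
  \begin{itemize}
  \item
    $X_k$ is $s_k$ with probability $1/C$ and $(C-s_k)/(C-1)$ otherwise,
    so that $\E(X_k)=1$ and $0\le X_k\le C$;
  \item
    given $X_k$, the variable $Y_k$ is $C$ with probability $X_k/C$ and $0$ otherwise,
    so that $\E(Y_k\mid X_k)=X_k$.
  \end{itemize}
  Let the filtration reveal $X_1,\dots,X_K,Y_1,\dots,Y_K$ in this order, one per step.
  Let $S^{(k)}$ move from $1$ to $X_k$ at step $k$,
  move from $X_k$ to $Y_k$ at step $K+k$,
  and stay unchanged at all other steps.
  As the pairs are independent, the $S^{(k)}$ are test martingales,
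  and they are uncorrelated by construction.
  Their values form the vector $X:=(X_1,\dots,X_K)$ at time $K$
  and the vector $Y:=(Y_1,\dots,Y_K)$ at time $2K$.
  The merged process is a martingale, and so $F(X)=\E(F(Y)\mid X)$.
  Since $\P(X=s)\ge C^{-K}>0$,
  \[
    F(s)
    =
    \E(F(Y)\mid X=s)
    =
    \sum_{I\subseteq[K]}
    F(C\one_I)\,
    \P(Y=C\one_I\mid X=s).
  \]
  This is \eqref{eq:cube}, because given $X=s$
  the events $\{Y_k=C\}$ are independent and have probabilities $s_k/C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

All terms of the sum in \eqref{eq:cube} are nonnegative.
Taking $s:=B\one_I$ with $2\le B\le C$ and keeping only the term indexed by $I$,
we get
\[
  \frac{F(B\one_I)}{B^{|I|}}
  \ge
  \frac{F(C\one_I)}{C^{|I|}}
  \ge
  0.
\]
Thus $F(C\one_I)/C^{|I|}$ is nonincreasing in $C\ge2$
and has a limit $c_I\in[0,\infty)$.
Now fix any $s\in[0,\infty)^K$ and let $C\to\infty$ in \eqref{eq:cube}.
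Each factor $1-s_k/C$ tends to $1$, which leaves \eqref{eq:main}.
Finally, $\sum_I c_I=F(1,\dots,1)=1$,
this being the initial value of the merged test martingale.
\qed

\subsection{Proof of Proposition~\ref{prop:symmetric}}

If $F$ is symmetric, $F(C\one_I)$ depends on $I$ only through $|I|$,
and therefore so does $c_I$.
Writing $c_I=a_{|I|}$, we can restate \eqref{eq:main} as
$F=\sum_{n=0}^K\binom{K}{n}a_nU_n$.
The weights $\binom{K}{n}a_n$ are nonnegative,
and their sum is $\sum_I c_I=1$.
\qed

\subsection{Comparison with a single round of betting}
\label{subsec:comparisons}

This subsection is not needed for the proofs;
it explains why each Sceptic bets twice.
Let $K\ge2$, and suppose that Sceptic $k$ may bet only at step $k$.
The final capitals $E_1,\dots,E_K$ are then sequential e-variables
in the sense of \cite{Vovk/Wang:2024}:
they are nonnegative and adapted, with $\E(E_k\mid\FFF_{k-1})\le1$
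(here with equality).
Consider the nonnegative function
\[
  G(s)
  :=
  1+\frac{s_1}{1+s_1}(s_2-1),
\]
which is of the kind used in \cite[Appendix~A.3]{Vovk:2024}.
The merged process equals $1$ at times $0$ and $1$,
has conditional mean $1$ at time $2$,
and is constant afterwards.
So it is a test martingale, although $G$ is not a polynomial.

Nor does Proposition~\ref{prop:symmetric} carry over, even up to domination,
to \emph{se-merging functions},
i.e., to measurable $H\ge0$ with $\E(H(E_1,\dots,E_K))\le1$
for all sequential e-variables.
Let $K:=2$, $H(0,0):=1/2$, $H(2,2):=3$, and $H:=0$ elsewhere.
This function is symmetric.
Markov's inequality gives $\P(E_2=2\mid\FFF_1)\le1/2$,
whence $\E(H(E_1,E_2)\mid\FFF_1)\le(1+E_1)/2$,
and so $H$ is an se-merging function.
A convex mixture $w_0U_0+w_1U_1+w_2U_2$ that is at least $H$ at $(0,0)$ has $w_0\ge1/2$,
and its value at $(2,2)$ is then at most $w_0+4(1-w_0)\le5/2<3$.
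Hence no such mixture dominates $H$.
This shows that the supplementary Proposition~4 in the appendix of \cite{Vovk:2024},
which asserts such domination with no monotonicity assumption,
does not hold as stated.
Propositions~1 and~2 of that paper do not depend on it.

\end{document}
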